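# Controlling policy loss in ensemble value iteration via a curved median

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement learning; Value estimation; Ensemble of critics; Order statistics; Error propagation

## Abstract

Ensemble methods in reinforcement learning combine several critics by an operation such as the minimum, the mean, or the Reinforced Operation (RO). These operations are usually compared by the error of one target value. We compare them by the policy they produce. We consider finite discounted problems with horizon $H=1/(1-\gamma)$, in which $n$ critics are refitted in turn and each fit has an arbitrary error of sup norm at most $\varepsilon$. Our criterion is the long-run worst-case loss of the greedy policy, for fixed $n$ and large $H$.

Every single order statistic, including RO for even $n$, has loss exactly $2\varepsilon H^2$. For odd $n$, RO has loss $(\sqrt2\,n+o(1))\varepsilon H^{3/2}$, and no monotone, shift-equivariant, scale-free operation has a smaller exponent. We then introduce the Curved Median, a fixed rule that returns a value between the two middle critics of an even ensemble. With one parameter tuned to $\varepsilon$ and $H$, its loss is $O(\varepsilon H\log^2H)$. A version without tuning costs further logarithmic factors. Finally, every fixed monotone, shift-equivariant operation has loss $\Omega(\varepsilon H\log H)$, and $\varepsilon H\log^2H$ is the optimal order among those whose response to arithmetic progressions is convex or concave.

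## 1. Introduction

Value-based reinforcement learning (RL) fits each new Q-function to a target built from earlier ones, so estimation errors are passed from one fit to the next. Since Thrun and Schwartz [2] showed that maximization turns such errors into overestimation, many methods have combined several critics in the target. Averaged-DQN [3] takes the mean of the latest critics. TD3 [4] and Maxmin Q-learning [5] take a minimum, and the quasi-median operation [6] takes a rank just below the median.

Zhang, Li, Wei, You and Liang [1] propose the Reinforced Operation (RO). It selects the lower median when the number $n$ of critics is even and averages two adjacent order statistics when $n$ is odd. They rank operations by the mean square error (MSE) of one target under independent uniform errors, and they observe a similar ranking of returns in experiments. They also give a distribution-free bound on the bias. Their work leaves open the question behind these comparisons: which operation gives the best policy once the errors have passed through the Bellman recursion?

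For one critic the answer is classical. Errors of size $\varepsilon$ can cost the greedy policy order $\varepsilon H^2$, and this is tight [7,8]. The extra factor of $H$ comes from the drift between successive targets; see [12] for a recent account.

The remedies known to us change the form of the algorithm. Scherrer and Lesner [8] obtain loss $O(\varepsilon H)$ with a non-stationary policy that cycles through about $H$ stored policies. Vieillard et al. [9] obtain it with a stochastic policy that represents the sum of all past critics exactly. Xie and Jiang [10] replace iteration by a minimax problem. Lee [11] proves that the error term in the residual of inexact dual Halpern iteration grows only logarithmically, using weights that depend on the iteration number. For linear averaging of iterates, square-root residual estimates are known from the theory of Krasnosel'skii–Mann iteration [13,14].

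We show that the choice of operation alone can remove almost the whole extra factor of $H$. To our knowledge, this is the first nearly linear guarantee under arbitrary bounded errors for a fixed rule applied to a bounded number of recent critics. Two critics suffice. For critics refitted in turn with sup-norm error $\varepsilon$, and with $n$ fixed, the contributions are as follows.

- We determine the long-run worst-case policy loss of RO, including its leading constant. The horizon exponent is $2$ for even $n$ and $3/2$ for odd $n$. We also find the exponent of every weighted average of order statistics (Theorem 1).
- We show that no scale-free operation has an exponent below $3/2$ (Theorem 2).
- We construct the Curved Median, whose loss is $O(\varepsilon H\log^2H)$ when tuned (Theorem 3). The guarantee extends to MSE bounds when transition densities are bounded (Corollary 1).
- We prove a lower bound of order $\varepsilon H\log H$ for all operations, and a matching bound of order $\varepsilon H\log^2H$ for a class that contains all the operations named above (Theorem 4).

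Table 1 summarizes the comparison. Its three rules for even $n$ are all sample medians. They differ only in which point between the two middle values they return.

**Table 1.** Long-run worst-case policy loss for fixed $n$ as $H\to\infty$.

| Operation | Loss |
|---|---|
| Lower median (RO), even $n$ | $2\varepsilon H^2$ |
| RO, odd $n$ | $(\sqrt2\,n+o(1))\,\varepsilon H^{3/2}$ |
| Midpoint median, even $n$ | $(\sqrt2\,(n+1)+o(1))\,\varepsilon H^{3/2}$ |
| Tuned Curved Median, even $n$ | $\Theta(\varepsilon H\log^2H)$ |

## 2. Preliminaries

Consider a finite Markov decision process (MDP) with transition probabilities $p$, reward $r$ and discount factor $\gamma$. Throughout, $H=1/(1-\gamma)\ge4$, $\varepsilon>0$ and $n\ge2$. The norm $\|\cdot\|$ is the sup norm. The Bellman operator is

$$(TQ)(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)\max_{a'}Q(s',a').$$

Its fixed point is $Q^*$. The symbols $T^\pi,Q^\pi,V^\pi,V^*$ have their usual meanings.

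### 2.1. Ensemble operations

An *operation* is a map $\Phi:\mathbb R^n\to\mathbb R$ that is nondecreasing in each argument and satisfies $\Phi(0)=0$ and $\Phi(x+c\mathbf 1)=\Phi(x)+c$. Such a map is 1-Lipschitz in the sup norm and lies between the smallest and largest arguments. It is *scale-free* if $\Phi(\lambda x)=\lambda\Phi(x)$ for all $\lambda\ge0$.

Write $x_{(1)}\le\dots\le x_{(n)}$ for the ordered arguments. A *rank-weighted* operation is $\sum_iw_ix_{(i)}$, where $w$ is a probability vector. All such operations are scale-free. They include the minimum, the mean and

$$\mathrm{RO}(x)=\tfrac12\big(x_{(\lfloor n/2\rfloor)}+x_{(\lceil n/2\rceil)}\big).$$

The *ramp response* of an operation is

$$h(v)=\Phi(v,2v,\dots,nv),\qquad v\in\mathbb R.$$

Monotonicity and shift-equivariance show that every chord of $h$ has slope in $[1,n]$.

### 2.2. Value-based methods with rotating critics

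At each step the oldest critic is refitted to the ensemble target. Starting from $Q_{1-n},\dots,Q_0$, this gives

$$F_t=\Phi(Q_t,\dots,Q_{t-n+1}),\qquad Q_{t+1}=TF_t+e_{t+1},\qquad \|e_{t+1}\|\le\varepsilon, \tag{1}$$

where $\Phi$ acts separately at each pair $(s,a)$. For the mean, (1) is the recursion of Averaged-DQN. The errors may be biased, dependent or adversarial.

Rotation matters in this model. If all critics were refitted simultaneously to the same target, they could receive identical errors. Every operation would then reduce to value iteration with one critic.

### 2.3. Policy loss

A *run of size $B$* consists of a finite MDP with $\|r\|\le B$, initial critics of norm at most $B$, and errors as in (1). Let $\pi_t$ be any greedy policy for $F_t$. We study

$$L(\Phi)=\sup_{B>0}\ \limsup_{t\to\infty}\ \sup_{\text{runs of size }B}\|V^*-V^{\pi_t}\|.$$

Our lower bounds use deterministic two-action MDPs with $\|r\|\le2\varepsilon H$. They therefore also hold under the normalization $\|r\|\le1$ whenever $\varepsilon\le(1-\gamma)/2$.

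The following fact is standard.

**Lemma 1.** *If $X\ge Q^*-b$ and $X\le TX+c$, then every greedy policy $\pi$ for $X$ satisfies $V^\pi\ge V^*-b-cH$.*

**Proof.** Iterating $X\le T^\pi X+c$ gives $X\le Q^\pi+cH$. Hence $V^\pi(s)\ge\max_aX(s,a)-cH\ge V^*(s)-b-cH$. □

## 3. The proposed method

We first define the Curved Median. We then reduce upper and lower bounds on $L$ to statements about real sequences, and apply these reductions to RO and to the new operation.

### 3.1. Curved Median

Let $\varphi$ be even, convex and continuously differentiable, with $\varphi(0)=0$ and $|\varphi'|\le1/4$. Put

$$\Psi(y,y')=\frac{y+y'}2+\varphi(y-y').$$

Both partial derivatives of $\Psi$ lie in $[1/4,3/4]$, and they sum to one. For even $n$, the *Curved Median* is the operation

$$\mathrm{CM}_\varphi(x_1,\dots,x_n)=\Psi\big(\operatorname{med}(x_1,\dots,x_{n-1}),\ \operatorname{med}(x_2,\dots,x_n)\big).$$

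Each inner median equals $x_{(n/2)}$ or $x_{(n/2+1)}$, so the output lies between these two values. In particular, if fewer than half of the arguments are outliers, the output stays in the range of the others.

We use two choices of $\varphi$. The first has a parameter $\theta>0$, and the second has no parameter:

$$\varphi_\theta(d)=\tfrac14\big(\sqrt{\theta+|d|}-\sqrt\theta\big)^2,\qquad 
\varphi_*(d)=\int_0^{|d|}\Big(\frac18+\frac{\arctan(\ln u)}{4\pi}\Big)du.$$

For $d>0$,

$$\varphi_\theta''(d)=\frac{\sqrt\theta}{8(\theta+d)^{3/2}},\qquad \varphi_*''(d)=\frac1{4\pi d(1+\ln^2d)}. \tag{2}$$

Both second derivatives decrease in $d$.

**Algorithm 1.** Value iteration with the Curved Median.

1. Initialize an even number $n$ of critics, ordered by age.
2. Evaluate $F=\mathrm{CM}_\varphi(\text{critics})$ wherever a target or an action is needed.
3. Refit the oldest critic to $r+\gamma\max_{a'}F(s',a')$ and mark it as the newest.
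4. Repeat from step 2. The current policy is greedy for $F$.

### 3.2. Long-run behavior of the critics

For every operation, (1) gives $\|Q_{t+1}-Q^*\|\le\varepsilon+\gamma\max_{0\le i<n}\|Q_{t-i}-Q^*\|$. By induction, in a run of size $B$,

$$\|Q_t-Q^*\|\le\varepsilon H+\gamma^{t/n}B(1+H). \tag{3}$$

Thus Lemma 1 applies to $F_t$ with $b=\varepsilon H+o(1)$ and $c=(1+\gamma)b$. Since $1+(1+\gamma)H=2H$, we obtain

$$L(\Phi)\le2\varepsilon H^2. \tag{4}$$

To improve on (4), we study how a single entry of the critic varies with time. Fix $B$ and put $Z_t=Q_t-Q^*$. Let $\mathcal X$ be the set of all pointwise limits of sequences $\big(Z_{t_k+j}(s_k,a_k)\big)_{j\in\mathbb Z}$, where $t_k\to\infty$ and the run may depend on $k$. The set $\mathcal X$ is shift-invariant and contains the zero sequence. By (3), its members are bounded by $\varepsilon H$.

For a sequence $x$, write $(\Phi x)_t=\Phi(x_t,\dots,x_{t-n+1})$. Define

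$$D(k)=\sup\{|x_i-x_j|:x\in\mathcal X,\ |i-j|\le k\},$$

with $D(k)=0$ for $k\le0$. Then $D$ is nondecreasing and at most $2\varepsilon H$. None of the bounds below depends on $B$.

**Lemma 2.** *For every finitely supported probability vector $\lambda$ on $\mathbb Z$,*

$$\sup_{x\in\mathcal X}\Big(x_0-\sum_j\lambda_jx_j\Big)\le2\varepsilon+\gamma\sup_{x\in\mathcal X}\Big((\Phi x)_0-\sum_j\lambda_j(\Phi x)_j\Big). \tag{5}$$

*The same holds with $\gamma$ replaced by $1$. Moreover, if $(\Phi x)_0-x_1\le\rho$ for every $B$ and every $x\in\mathcal X$, then $L(\Phi)\le(\rho+2\varepsilon)H$.*

**Proof.** By (3) and diagonal extraction, the supremum over $\mathcal X$ of a continuous function of finitely many coordinates equals the upper limit, as $t\to\infty$, of its supremum over runs and entries.

At each next state, bound the maximum of every $F_{t+j}$ from below by its value at an action that maximizes $F_t$. The rewards cancel, and we get

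$$TF_t-\sum_j\lambda_jTF_{t+j}\le\gamma\max_{s,a}\Big(F_t-\sum_j\lambda_jF_{t+j}\Big)(s,a).$$

The errors add at most $2\varepsilon$. Since $F_t-Q^*=\Phi(Z_t,\dots,Z_{t-n+1})$, this proves (5). The supremum on the right is nonnegative because $0\in\mathcal X$, so $\gamma$ may be dropped.

Finally, $F_t-TF_t=F_t-Q_{t+1}+e_{t+1}\le\rho+\varepsilon+o(1)$. Apply Lemma 1 with $b=\varepsilon H+o(1)$. □

For lower bounds we use a chain with a costly self-loop, as in [7,8]. For $f:\mathbb R\to\mathbb R$, put

$$(Sf)(z)=\Phi\big(f(z+1),\dots,f(z+n)\big).$$

**Lemma 3.** *Let $f_0,f_1,\dots$ satisfy $\|f_u\|\le\varepsilon H$ and $\|f_u-\gamma Sf_{u+1}\|\le\varepsilon$ for all $u\ge0$. Then*

$$L(\Phi)\ge H\big[(Sf_0)(0)-(Sf_1)(0)\big].$$

**Proof.** We may assume that the bracket is positive. Take a smaller number $g>0$ and fix a time $K$.

The states are $1,\dots,K+2$. Every action moves from $u$ to $\min(u+1,K+2)$ with reward zero, with one exception: at state $1$ the second action, *stay*, returns to state $1$ with reward $-g$. Thus $V^*=0$.

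At the moving pairs of state $u$, choose the initial critics and errors by

$$Q_t=f_u(K+1-t)\quad(t\le0),\qquad e_{t+1}=(f_u-\gamma Sf_{u+1})(K-t).$$

At the pair $(1,\text{stay})$ use the same formulas with $u=0$, and subtract $g$ from the initial critics. The size of this run is bounded independently of $K$.

Induction on $t$ shows that $Q_t=f_u(K+1-t)$ at the moving pairs whenever $u+t\le K+2$. The maximum at state $1$ is at least the value of its moving action. Hence $Q_t(1,\text{stay})\ge f_0(K+1-t)-g$ for $t\le K$. It follows that

$$F_K(1,\text{stay})\ge(Sf_0)(0)-g>(Sf_1)(0)=F_K(1,\text{move}).$$

The policy $\pi_K$ stays forever and loses $gH$. □

### 3.3. Policy loss of the Reinforced Operation

The analysis of RO rests on a comparison between different ranks in different windows.

**Lemma 4.** *Let $x\in\mathcal X$. Let $y$ and $z$ be two windows of $n$ consecutive terms of $x$, displaced by $k\ge1$ in either direction. Then for all ranks $i,j$,*

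$$y_{(i)}-z_{(j)}\le D(k+i-j).$$

**Proof.** Suppose $i\le j$. Slide $y$ toward $z$ by $l=\min(k,j-i)$ places, obtaining a window $y'$. Each slide replaces one entry, so $y_{(i)}\le y'_{(i+l)}\le y'_{(j)}$. Corresponding entries of $y'$ and $z$ differ by at most $D(k-l)=D(k+i-j)$, and so do their $j$th order statistics.

Suppose $i>j$. At least $j$ positions $a$ satisfy $z_a\le z_{(j)}$. At least $i$ positions of $\{1,\dots,n\}$ lie within distance $i-j$ of such a position. Also, at least $n-i+1$ positions $b$ satisfy $y_b\ge y_{(i)}$. We can therefore choose $a,b$ with $|a-b|\le i-j$. Then $y_{(i)}-z_{(j)}\le y_b-z_a\le D(k+i-j)$. □

**Theorem 1.** *Let $\Phi=\sum_iw_ix_{(i)}$ be a fixed rank-weighted operation. Let $I$ be a random rank with law $w$, mean $\bar I$ and standard deviation $\sigma$. Let $b$ be the difference between its largest and smallest possible values.*

1. *If $\sigma=0$, then $L(\Phi)=2\varepsilon H^2$.*
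2. *If $\sigma>0$, then as $H\to\infty$,*
$$\frac{\sqrt2\,\bar I}{\sigma}-o(1)\le\frac{L(\Phi)}{\varepsilon H^{3/2}}\le\frac{2(\bar I+b-1)}{\sigma}+o(1).$$
3. *If $w$ gives weight $1/2$ to each of two adjacent ranks, then $L(\Phi)=(2\sqrt2\,\bar I+o(1))\varepsilon H^{3/2}$.*

*In particular, $L(\mathrm{RO})=2\varepsilon H^2$ for even $n$, and $L(\mathrm{RO})=(\sqrt2\,n+o(1))\varepsilon H^{3/2}$ for odd $n$.*

**Proof.** *Lower bounds.* Take $f_u(z)=f(z-\bar Iu)$ with $f$ nondecreasing. The arguments of $\Phi$ are then already sorted. With $y=z-\bar Iu$, we have

$$(Sf_{u+1})(z)=\mathbb Ef(y+I-\bar I).$$

If $\sigma=0$, choose $f(y)=\varepsilon H\operatorname{sign}(y-1/2)$. Then $Sf_{u+1}=f_u$, so Lemma 3 applies and gives $L\ge H[f(\bar I)-f(0)]=2\varepsilon H^2$. With (4), this proves part 1.

If $\sigma>0$, choose

$$\omega=\frac{\sqrt{2/H}}\sigma,\qquad A=\varepsilon He^{-\omega n},\qquad f(y)=A\operatorname{sign}(y)\big(1-e^{-\omega|y|}\big).$$

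The derivative of $f$ is Lipschitz, and $|f''(y)|=A\omega^2e^{-\omega|y|}$ for $y\ne0$. Taylor's formula gives

$$|\mathbb Ef(y+I-\bar I)-f(y)|\le\tfrac12\sigma^2A\omega^2e^{\omega n-\omega|y|}=\varepsilon e^{-\omega|y|}.$$

Also $(1-\gamma)|f(y)|\le\varepsilon(1-e^{-\omega|y|})$. Hence Lemma 3 applies, and

$$L\ge H\,\mathbb E[f(I)-f(I-\bar I)]\ge H\bar IA\omega e^{-\omega n}=\frac{\sqrt2\,\bar I}\sigma\,\varepsilon H^{3/2}e^{-2\omega n}.$$

This proves the lower bounds in parts 2 and 3, since $\sigma=1/2$ in part 3.

*Upper bounds.* Let $I'$ also have law $w$, coupled with $I$ so that $X=I-I'$ is symmetric with variance $\tau^2>0$. For two windows we have $\Phi(y)-\Phi(z)=\mathbb E[y_{(I)}-z_{(I')}]$. Lemma 4, inequality (5) with a point mass, and monotonicity of $D$ yield

$$D(k)\le2\varepsilon+\gamma\,\mathbb ED(k+X),\qquad k\ge1. \tag{6}$$

Define $\zeta>0$ by $\gamma\,\mathbb E\cosh(\zeta X)=1$. Since $\cosh u\ge1+u^2/2$, we have $\zeta\le\tau^{-1}\sqrt{2/(H-1)}$. The function

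$$W(k)=2\varepsilon H\big(1-e^{-\zeta(k+b-1)}\big)$$

satisfies (6) with equality, and $W\ge0=D$ for $1-b\le k\le0$. The finite number $\Delta=\sup_{k\ge1-b}(D-W)(k)$ therefore satisfies $\Delta\le\max(0,\gamma\Delta)$. Hence $D\le W$ for $k\ge1-b$.

The $i$th smallest term of a window is at most the largest of its $i$ newest terms. Thus

$$(\Phi x)_0-x_1\le\mathbb ED(I)\le2\varepsilon H\zeta(\bar I+b-1).$$

Now apply Lemma 2. For part 2, take $I'$ independent of $I$, so that $\tau=\sqrt2\sigma$. For part 3, let $I'$ be the other rank, so that $\tau=b=1$. Finally, RO has $\bar I=n/2$. □

Averaging two adjacent ranks thus saves a factor of order $\sqrt H$ over selecting either one. No other scale-free rule improves the exponent further.

**Theorem 2.** *Every scale-free operation satisfies*

$$L(\Phi)\ge\frac{\varepsilon H^{3/2}}{\pi n}-\frac{\varepsilon H}2.$$

**Proof.** Let $c=h(1)\in[1,n]$ and $\omega=1/(n\sqrt H)$. Set $f(y)=\frac12\varepsilon H\sin(\omega y)$ for $|\omega y|\le\pi/2$, and extend $f$ continuously by constants. Then $f'\ge0$, and $f'$ has Lipschitz constant $\varepsilon/(2n^2)$.

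For $1\le k\le n$, the value $f(y+k-c)$ is within $\varepsilon/4$ of $f(y)+f'(y)(k-c)$. Because $\Phi$ is scale-free, it maps the latter vector to $f(y)+f'(y)(h(1)-c)=f(y)$.

Consequently $f_u(z)=f(z-cu)$ satisfies $\|f_u-Sf_{u+1}\|\le\varepsilon/4$. Since $(1-\gamma)\|f\|\le\varepsilon/2$, Lemma 3 applies. Moreover,

$$(Sf_0)(0)-(Sf_1)(0)\ge f(c)-f(0)-\frac\varepsilon2\ge\frac{\varepsilon\sqrt H}{\pi n}-\frac\varepsilon2.\qquad\square$$

### 3.4. Policy loss reduction via the Curved Median

In the proof of Theorem 2, all positive slopes travel along the chain at the same speed, so a steep front of errors keeps its shape. Under the Curved Median the speed depends on the slope, and the front spreads out. We measure this effect by approximate convexity in time, a property that survives the maximum over actions.

For $\kappa>0$, a *$\kappa$-parabola* is a quadratic function with second derivative $-\kappa$. For a bounded sequence $x$, let $x^\kappa$ be the pointwise supremum of the $\kappa$-parabolas lying below $x$ on $\mathbb Z$. Define

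$$\operatorname{def}_\kappa(x)=\sup_t\,(x_t-x_t^\kappa).$$

The sequence $x^\kappa_t+\kappa t^2/2$ is the lower convex hull of $x_t+\kappa t^2/2$. Hence the supremum defining $x^\kappa_t$ is attained, the second differences of $x^\kappa$ are at least $-\kappa$, and

$$\operatorname{def}_\kappa(x)=\sup\Big\{x_t-\lambda x_a-(1-\lambda)x_b-\frac\kappa2(t-a)(b-t)\Big\}. \tag{7}$$

Here the supremum is over integers $a\le t\le b$ and $\lambda\in[0,1]$ with $t=\lambda a+(1-\lambda)b$. In particular, $\operatorname{def}_\kappa$ is nonincreasing in $\kappa$. Also, if $g\le x\le g+\delta$ and $g$ has second differences at least $-\kappa$, then $\operatorname{def}_\kappa(x)\le\delta$.

The median is not a convex function of its arguments. Nevertheless, a moving median almost preserves this form of convexity.

**Lemma 5.** *Let $(Mx)_t=\operatorname{med}(x_{t-m},\dots,x_{t+m})$. For every bounded sequence $x$,*

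$$\operatorname{def}_\kappa(Mx)\le\operatorname{def}_\kappa(x)+3m^2\kappa.$$

**Proof.** Let $\Pi$ be a $\kappa$-parabola. At $t$ and at the next $m$ integers in an uphill direction of its tangent, $\Pi$ is at least $\Pi(t)-\kappa m^2/2$. Therefore

$$x\ge\Pi\text{ on }[t-m,t+m]\quad\Longrightarrow\quad(Mx)_t\ge\Pi(t)-\kappa m^2/2. \tag{8}$$

Put $\delta=\operatorname{def}_\kappa(x)$ and $v=(Mx)_0$. By translation, it suffices to find a $\kappa$-parabola below $Mx$ whose value at $0$ is at least $v-\delta-3m^2\kappa$.

At least $m+1$ indices in $[-m,m]$ satisfy $x_t\ge v$. We can choose such indices $t_-\le0\le t_+$. Take $\kappa$-parabolas $\Pi_\pm\le x$ with $\Pi_\pm(t_\pm)\ge v-\delta$.

If $\Pi_+'(t_+)\le0$, then $\Pi_+(0)\ge v-\delta-\kappa m^2/2$. By (8), the parabola $\Pi_+-\kappa m^2/2$ has the required properties. The case $\Pi_-'(t_-)\ge0$ is symmetric.

In the remaining case, put $\Pi_0(t)=v-\delta-\kappa t^2/2$. The signs of the two slopes give $x_t\ge\Pi_0(t)$ for $t\ge t_+$ and for $t\le t_-$. Hence $x_t<\Pi_0(t)$ at no more than $m$ indices, all in $[-m,m]$. For $|t|>2m$, statement (8) applies to $\Pi_0$. For $|t|\le2m$, at least $m+1$ terms of the window lie on or above $\Pi_0$, so

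$$(Mx)_t\ge v-\delta-\tfrac\kappa2(|t|+m)^2\ge\Pi_0(t)-\tfrac52m^2\kappa.$$

Thus $\Pi_0-3m^2\kappa$ has the required properties. □

The curved average strictly improves convexity. The computation is the one behind Oleinik's one-sided estimate for difference schemes [15]. Related regularity results for Hamilton–Jacobi equations with rough coefficients appear in [16].

**Lemma 6.** *Let $x$ be bounded with $|x_{t+1}-x_t|\le P$. Suppose that $\varphi(d)-cd^2/2$ is convex on $[-3P,3P]$, where $c>0$. Put $y_t=\Psi(x_t,x_{t+1})$. For $0<\kappa\le2P$, we have $c\kappa\le1/6$ and*

$$\operatorname{def}_{\kappa-c\kappa^2}(y)\le\operatorname{def}_\kappa(x).$$

**Proof.** Since $|\varphi'|\le1/4$, we have $6Pc\le1/2$, and so $c\kappa\le1/6$.

Let $g=x^\kappa$ and $\delta=\operatorname{def}_\kappa(x)$. If $\Pi\le x$, then $\Pi(\cdot\pm1)-P\le x$. Thus the increments $d_t=g_{t+1}-g_t$ satisfy $|d_t|\le P$. They also satisfy $d_{t+1}\ge d_t-\kappa$.

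The sequence $G_t=\Psi(g_t,g_{t+1})$ obeys $G\le y\le G+\delta$. Its second difference at $t$ is

$$\tfrac12(d_{t+1}-d_{t-1})+\varphi(d_{t+1})+\varphi(d_{t-1})-2\varphi(d_t).$$

This expression increases in $d_{t+1}$ and decreases in $d_{t-1}$. It is therefore at least

$$-\kappa+\varphi(d_t-\kappa)+\varphi(d_t+\kappa)-2\varphi(d_t)\ge-\kappa+c\kappa^2.\qquad\square$$

**Theorem 3.** *Let $n$ be even and put $\Lambda=11\log_2H+5n^2$.*

1. *If $\theta\ge64\varepsilon\Lambda^2$, then $L(\mathrm{CM}_{\varphi_\theta})\le(n\theta+2\varepsilon)H$. For $\theta=64\varepsilon\Lambda^2$ and fixed $n$, this is $O(\varepsilon H\log^2H)$.*
2. *The operation $\mathrm{CM}_{\varphi_*}$, which depends on neither $\varepsilon$ nor $\gamma$, satisfies*
$$L(\mathrm{CM}_{\varphi_*})\le2\varepsilon H+12\pi n\,\varepsilon H\Lambda^2\Big[1+\big(|\ln\varepsilon|+\ln(6H)\big)^2\Big].$$

**Proof.** Let $P=D(1)\le2\varepsilon H$. Since $(\Phi x)_0-x_1\le nP$, Lemma 2 gives $L\le(nP+2\varepsilon)H$. We may assume $P>0$. Put

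$$c=\varphi''(3P),\qquad\alpha=\sqrt{\varepsilon/c},\qquad\ell=\log_2H.$$

By (2), this $c$ satisfies the hypothesis of Lemma 6. We shall prove

$$P\le\alpha\Lambda. \tag{9}$$

This is clear if $P\le\alpha$, so suppose $P>\alpha$. From $c\le1/(12P)$ we get $\alpha^2\ge12\varepsilon P$, and hence $\alpha\ge12\varepsilon$.

Let $m=n/2-1$. Up to a shift, $\Phi x$ is obtained by applying $\Psi$ to consecutive terms of $Mx$. For $x\in\mathcal X$, terms of $Mx$ at distance $k$ differ by at most $D(k)$.

*Step 1: approximate convexity.* Let $E(\kappa)=\sup_{x\in\mathcal X}\operatorname{def}_\kappa(x)$. Then $E(2P)=0$. Apply Lemma 2 to each chord in (7), and then use Lemmas 6 and 5. This gives

$$E(\kappa-c\kappa^2)\le E(\kappa)+2\varepsilon+3m^2\kappa,\qquad0<\kappa\le2P.$$

Each application raises $1/\kappa$ by at least $c$. After $\lceil1/(c\kappa)\rceil\le2/(c\kappa)$ applications, the parameter is at most $\kappa/2$. Hence

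$$E(\kappa/2)\le E(\kappa)+\frac{4\varepsilon}{c\kappa}+\frac{6m^2}c.$$

Summing along $\kappa_j=2P\,2^{-j}$ yields

$$E(\kappa_j)\le\frac{4\alpha^2}{\kappa_j}+\frac{6m^2j\alpha^2}\varepsilon.$$

For an integer $1\le k\le H$, choose $j$ with $\alpha/k<\kappa_j\le2\alpha/k$. Then $2^j<2Pk/\alpha\le H^2$, so $j\le2\ell$. By (7), every $x\in\mathcal X$ satisfies

$$x_0-\frac{x_k+x_{-k}}2\le E(\kappa_j)+\frac{\kappa_jk^2}2\le5\alpha k+\frac{3n^2\ell\alpha^2}\varepsilon. \tag{10}$$

*Step 2: long time lags.* We have

$$x_0-x_{\pm k}=\Big(x_0-\frac{x_k+x_{-k}}2\Big)+\frac{x_{\mp k}-x_{\pm k}}2.$$

The bound in (10) increases with $k$. It follows that, for $1\le k\le H$,

$$\frac{D(k)}k\le\frac{D(2k)}{2k}+5\alpha+\frac{3n^2\ell\alpha^2}{\varepsilon k}.$$

Start at $k_0=\lceil n^2\alpha/\varepsilon\rceil\ge2$ and double until $k\ge H$, at which point $D(k)/k\le2\varepsilon$. There are at most $\ell$ doublings. The last terms form a geometric series with sum at most $6\alpha\ell$. Thus

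$$D(k_0)/k_0\le2\varepsilon+11\alpha\ell. \tag{11}$$

*Step 3: short time lags.* By the mean value theorem, for any real $a,b,a',b'$ there is $w\in[1/4,3/4]$ with

$$\begin{aligned}\Psi(a,b)-\Psi(a',b')&=(1-w)(a-a')+w(b-b')\\&=\tfrac14(a-b')+\tfrac14(b-a')+(\tfrac34-w)(a-a')+(w-\tfrac14)(b-b').\end{aligned}$$

Apply this to two pairs of consecutive terms of $Mx$. Lemma 2 gives

$$D(k)\le2\varepsilon+\tfrac14D(k-1)+\tfrac12D(k)+\tfrac14D(k+1),\qquad k\ge1.$$

So the second differences of $D$ are at least $-8\varepsilon$. Since $D(0)=0$ and $D(1)=P$, we get $D(k)\ge kP-4\varepsilon k(k-1)$. Taking $k=k_0$ and using (11),

$$P\le2\varepsilon+11\alpha\ell+4n^2\alpha\le\alpha\Lambda.$$

This proves (9), which can be written as $P^2\varphi''(3P)\le\varepsilon\Lambda^2$.

*Step 4: the two choices of $\varphi$.* For $\varphi_\theta$, suppose $P>\theta$. Then (2) gives

$$P^2\varphi_\theta''(3P)>\sqrt{P\theta}/64>\theta/64\ge\varepsilon\Lambda^2,$$

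a contradiction. Hence $P\le\theta$, which proves part 1.

For $\varphi_*$, we obtain $P\le12\pi\varepsilon\Lambda^2(1+\ln^2(3P))$. If $P\le\varepsilon$, part 2 is immediate. Otherwise $\varepsilon<3P\le6\varepsilon H$, so $|\ln(3P)|\le|\ln\varepsilon|+\ln(6H)$, and part 2 follows. □

Regression usually controls a mean square error. Under a bounded-density condition of the type used by Munos [17], Theorem 3 converts such an MSE bound into a policy guarantee.

**Corollary 1.** *Let $p_0$ be the initial state distribution. Let $\mu$ be a distribution on state-action pairs such that $p(s'|s,a)\le C\mu(s',a')$ and $p_0(s')\le C\mu(s',a')$ for all $s,a,s',a'$. Replace the error bound in (1) by $\mathbb E_\mu e_t^2\le\mathrm{MSE}$, and put $\varepsilon=\sqrt{nC\cdot\mathrm{MSE}}$. For fixed even $n$, the Curved Median with $\theta=64\varepsilon\Lambda^2$ satisfies*

$$\limsup_{t\to\infty}\mathbb E_{p_0}[V^*-V^{\pi_t}]\le(n\theta+6\varepsilon)H=O\big(\sqrt{C\cdot\mathrm{MSE}}\;H\log^2H\big).$$

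**Proof.** Set $e_t=0$ for $t\le0$, and define

$$Y_t=Q_t-e_t,\qquad X_t=\Phi(Y_t,\dots,Y_{t-n+1}),\qquad\Delta_t(s)=\max_{a,\ 0\le i<n}|e_{t-i}(s,a)|.$$

Then $|F_t-X_t|\le\Delta_t$. Bounding the maximum of squares by their sum shows that $\mathbb E\Delta_t^2\le\varepsilon^2$ under $p_0$ and under each $p(\cdot|s,a)$. Therefore $\|Y_{t+1}-TX_t\|=\|TF_t-TX_t\|\le\varepsilon$, and $(Y_t)$ satisfies (1).

The proof of Theorem 3 now gives $X_t\ge Q^*-\varepsilon H-o(1)$ and $X_t\le TX_t+n\theta+\varepsilon+o(1)$. The action $\pi_t(s)$ maximizes $X_t(s,\cdot)$ up to $2\Delta_t(s)$, so $TX_t\le T^{\pi_t}X_t+2\varepsilon$. As in Lemma 1,

$$V^*-V^{\pi_t}\le\varepsilon H+2\Delta_t+(n\theta+3\varepsilon)H+o(1).$$

Take the expectation under $p_0$. □

## 4. Worst-case tasks

We now construct hard tasks for an arbitrary operation, which may depend on $\varepsilon$ and $\gamma$. The errors build a ramp, then a shorter and steeper ramp inside it, and so on. The slopes add across scales, as they do in the Takagi function [18]. However, at each point only one scale uses the error budget.

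**Theorem 4.** *Let $J=\lfloor(\log_2H)/18\rfloor$. Every operation satisfies*

$$L(\Phi)\ge\frac{\varepsilon HJ}{8n}.$$

*If its ramp response $h$ is convex or concave, then*

$$L(\Phi)\ge\frac{\varepsilon HJ^2}{8n}.$$

**Proof.** Assume $J\ge1$ and put $\eta=\varepsilon/8$. For an interval $U$, let $\operatorname{osc}(U)$ be the supremum of the differences between slopes of chords of $h$ in $U$. It is at most $n-1$.

*Step 1: slopes.* We choose $0=v_0<\dots<v_N$, with increments $q_i=v_{i+1}-v_i$, such that

$$N\le3J,\qquad\frac\eta n\le q_i\le\frac{\eta J}n,\qquad\prod_{i=0}^{N-2}\max\Big(1,\frac{q_{i+1}}{q_i}\Big)\le2^N, \tag{12}$$

$$q_i\operatorname{osc}([v_i-q_i,v_i+q_i])\le\eta. \tag{13}$$

For a general operation, take $N=J$ and $q_i=\eta/n$. Then $v_N=\eta J/n$.

If $h$ is convex or concave, put $q=\eta J/n$ and $o_j=\operatorname{osc}([(j-1)q,(j+1)q])$ for $0\le j<J$. The slopes of $h$ are monotone, so $\sum_jo_j\le2(n-1)$. Divide $[jq,(j+1)q]$ into $k_j=\max(1,\lceil qo_j/\eta\rceil)$ equal parts. Then (13) holds, $k_j\le J$, and $N=\sum_jk_j\le3J$. The product in (12) is at most $\prod_jk_j\le2^N$. In this case $v_N=\eta J^2/n$.

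It remains to prove $L\ge Hv_N$. Let

$$c_i=\frac{h(v_{i+1})-h(v_i)}{q_i}\in[1,n].$$

Consecutive intervals in (13) share a chord, so

$$|c_{i+1}-c_i|\le\eta/q_i+\eta/q_{i+1}. \tag{14}$$

*Step 2: nested ramps.* Define widths and durations by

$$\lambda_0=\frac{\eta H}{q_0},\qquad\lambda_{i+1}=\frac{\lambda_i}{20\max(1,q_{i+1}/q_i)},\qquad\tau_i=\frac{q_i\lambda_i}\eta.$$

Then $\tau_0=H$ and $\tau_{i+1}\le\tau_i/20$. By (12) and $H\ge2^{18J}\ge2J^2\,40^{3J}$,

$$\lambda_i\ge\frac{nH}J\,40^{-3J}\ge2nJ,\qquad\tau_i\ge2.$$

Fix an odd function $\beta$ with $\beta(y)=y$ for $|y|\le1$ and $\beta(y)=0$ for $|y|\ge5$, such that $|\beta|\le2$, $|\beta'|\le1$ and $\beta'$ is 1-Lipschitz. For example, let $\beta'$ interpolate the values $1,1,-1,-1,0$ linearly at $0,1,3,7/2,9/2$ and vanish afterwards.

Let $\chi_i(u)$ equal $1$ for $u\le\tau_i$ and $0$ for $u\ge2\tau_i$, and be linear in between. Put

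$$f_u(z)=\sum_{i=0}^{N-1}\chi_i(u)\,q_i\lambda_i\,\beta\Big(\frac{z-c_iu}{\lambda_i}\Big).$$

Then $\|f_u\|\le2\eta\sum_i\tau_i\le\varepsilon H/2$.

*Step 3: the error budget.* Fix $(u,z)$. The difference $(Sf_{u+1})(z)-f_u(z)$ involves only the points $(u,z)$ and $(u+1,z+k)$ for $1\le k\le n$. Call level $i$ *active* if $u\le2\tau_i$ and $|z-c_iu|\le6\lambda_i$. An inactive level contributes zero at all these points. If no level is active, the difference is zero.

If level $i+1$ is active, then $u+1\le\tau_i$, and (14) gives

$$|z-c_iu|\le6\lambda_{i+1}+2\lambda_{i+1}\Big(1+\frac{q_{i+1}}{q_i}\Big)\le\frac{\lambda_i}2.$$

Hence level $i$ is also active. Since $n\le\lambda_i/2$, it contributes exactly $q_i(z'-c_iu')$ at each of the points $(u',z')$ above.

Let $i$ be the highest active level. By induction, the lower levels together contribute $v_iz'-h(v_i)u'$. Put

$$\xi=\chi_i(u)\,q_i\,\beta'\Big(\frac{z-c_iu}{\lambda_i}\Big)\in[-q_i,q_i].$$

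Replacing $\chi_i(u+1)$ by $\chi_i(u)$ and applying Taylor's formula gives

$$f_{u+1}(z+k)=f_u(z)+v_ik-h(v_i)+\xi(k-c_i)+R_k,$$

where

$$|R_k|\le\frac{2q_i\lambda_i}{\tau_i}+\frac{q_in^2}{2\lambda_i}\le3\eta.$$

Apply $\Phi$ and use (13):

$$|(Sf_{u+1})(z)-f_u(z)|\le|h(v_i+\xi)-h(v_i)-c_i\xi|+3\eta\le4\eta=\varepsilon/2.$$

Together with $\|f_u\|\le\varepsilon H/2$, this verifies the hypotheses of Lemma 3.

Finally, for $u\in\{0,1\}$ and $1\le k\le n$, every level has $\chi_i(u)=1$ and is in its linear range. Thus $f_u(k)=v_Nk-h(v_N)u$. It follows that $(Sf_0)(0)-(Sf_1)(0)=h(v_N)\ge v_N$, and Lemma 3 gives $L\ge Hv_N$. □

The second bound covers every convex or concave operation, including soft maxima and soft minima at any temperature. It covers every scale-free operation, because $h$ is then linear on each half-line. It also covers the Curved Median, for which $h(v)=(n+1)v/2+\varphi(v)$.

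**Corollary 2.** *Fix $n\ge2$. Among operations with convex or concave ramp response, the infimum of $L(\Phi)$ is $\Theta(\varepsilon H\log^2H)$ as $H\to\infty$. For even $n$, the tuned Curved Median attains this order.*

**Proof.** Combine Theorems 3 and 4. For odd $n$, apply the Curved Median to the $n-1$ newest critics. □

## 5. Conclusion

For critics refitted in turn with bounded errors, the ensemble operation determines how the worst-case policy loss grows with the horizon. Selecting one rank gives exponent $2$. Averaging ranks, as RO does for odd $n$, gives exponent $3/2$, which is the best possible for a scale-free rule. The tuned Curved Median gives $\varepsilon H\log^2H$ while remaining a sample median.

These results concern the long run, and the constants in Theorems 3 and 4 are not optimized. We report no experiments and make no claim about performance at moderate horizons. The loss bounds require every fit to meet its error bound, so they do not cover critics that are corrupted without limit. For operations with an arbitrary ramp response, a gap of one factor of $\log H$ remains.
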